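# Minimal relaxation in stochastic MPC and the price of barely fixing flat tires

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a stochastic model predictive controller that relaxes its constraints as little as possible at every step keeps the relaxation small in the long run. We study the measured-state scheme of Fiacchini, Mammarella and Dabbene, with horizon $N$, relaxation weight $\eta$, and a soft ellipsoidal bound on the first input. All upper bounds assume a sufficiently small violation level. First, we show that the average cost and the mean-square relaxation are $O(\sqrt\eta)$, uniformly in $N$ and over all i.i.d. zero-mean disturbances with a given covariance. Second, we prove lower bounds for unstable plants with no poles on the unit circle and sufficiently loose state constraints. If the unstable poles are semisimple with common modulus $a$, the worst case of both quantities has exact order $\min\{a^N,\sqrt\eta\}$, whereas both stay bounded under the plain LQR. Last, we show that a relaxation fading along the horizon stays within a factor $1+\delta$ of the minimal one, with worst-case cost $O(1/\delta)$. On the same unstable plants and for long horizons, no causal controller with that input budget achieves a better order.

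## 1 INTRODUCTION

The disturbances acting on real plants are seldom confined to a known bounded set. Stochastic model predictive control (SMPC) accounts for this by imposing the constraints in probability. Still, a large realization will sooner or later move the state to a point where the optimization problem has no solution.

The available remedies fall into two classes. The first preserves feasibility by carrying information over from earlier solutions, such as a nominal state [2,3] or conditional probability levels [4]. The second re-plans from the measurement and softens the constraints, through a penalty [5] or through a cascade of problems that enlarges them only when necessary [6]. The measured-state SMPC (MS-SMPC) of Fiacchini, Mammarella and Dabbene [1] belongs to the second class. It inflates ellipsoidal constraints by a factor $\gamma$ and puts a large weight $\eta$ on this factor. Its authors compare infeasibility to a flat tire, which has to be repaired and cannot be ignored.

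This raises a question: *does the smallest repair at every step give a small relaxation over the whole journey?*

Related effects are known for deterministic soft constraints. Penalizing the peak violation goes back to [7]. Scokaert and Rawlings [8] showed on examples that reducing the peak conflicts with shortening the violation. For a scheme that relaxes the initial condition, Köhler and Zeilinger [9] prove a performance bound whose disturbance term is linear in the penalty weight. Heavy-tailed noise in SMPC is studied in [10], using the fact that linear feedback preserves the tail index. To our knowledge, no sharp dependence of long-run performance on the horizon or on the relaxation weight is available.

We show that the answer is negative for unstable plants with no poles on the unit circle and loose state constraints. A state on the boundary of the null-controllable region can be held there but cannot be recovered [11]. With a long horizon, the minimal relaxation enlarges this region just enough to put the measured state near its boundary, and does so again at every step. The relaxation then drains at a constant speed, like a queue, instead of decaying geometrically. Queues lose one moment relative to their input [12], and the same happens here.

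For small violation levels, we also prove upper bounds. They match the lower bounds when the unstable poles are semisimple with a common modulus. We then determine the order of the best trade-off between instantaneous and long-run relaxation.

The upper bounds use the shifted candidate of [1] and a comparison with a reflected autoregressive process, of the kind studied in [13]. The fading relaxation is related to contractive sets [14] and to slack variables with prescribed dynamics [15]. The lower bounds rest on a candidate built backward in time and on a comparison of two penalty weights.

The paper is organized as follows. Section 2 states the problem, and Section 3 collects the one-step estimates. Section 4 contains the main results, and Section 5 treats near-minimal relaxation. Section 6 solves an example in closed form, and Section 7 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_S^2=x^\top Sx$, and $s_+=\max\{s,0\}$. The set $\mathbb N_a^b$ contains the integers from $a$ to $b$. For a nonnegative random sequence,
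$$\langle f_k\rangle=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\{f_k\}.$$
The positive constants $c,C,C_1,\dots$ depend only on the data $A,B,Q,R,\Gamma_w,\lambda,\varepsilon,r_x,r_u$ introduced below. They never depend on $N,\eta,\mu,\delta$, the initial state, or the noise law. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 PROBLEM FORMULATION

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and a deterministic $x_0$. The noise is i.i.d., with a law in the class $\mathcal W$ of all zero-mean laws with covariance $\Gamma_w\succ0$. Let $K$ and $P$ be the LQR gain and Riccati matrix for $Q,R\succ0$, and let $A_K=A+BK$.

We use coordinates in which the shape matrices $W_x,W_u$ of [1] are identities. The state and input ellipsoids are then balls, of radii $r_x$ and $r_u$. With $\lambda\in(0,1)$ and violation level $\varepsilon\in(0,1)$, the design conditions of [1] for generic distributions read
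$$\|A_K\|\le\lambda,\quad \|K\|\le1,\quad \Gamma_w\preceq(1-\lambda)^2I,\quad \rho=\sqrt{n/\varepsilon}\le r=\min\{r_x,r_u\}.\tag{2}$$
They are assumed throughout. Set $\rho_\ell=\rho(1-\lambda^\ell)$, $\bar\rho=\rho_1$ and $\kappa=r_x/r$. Note that $\mathbb E\|w\|^2\le\varepsilon\bar\rho^2$.

At the measured state $x$, the controller solves
$$
\begin{aligned}
\min_{\mathbf z,\mathbf v,\gamma\ge1}\ &\sum_{\ell=0}^{N-1}\big(\|z_\ell\|_Q^2+\|v_\ell\|_R^2\big)+\|z_N\|_P^2+\eta(\gamma-1)\\
\text{s.t. }\ &z_0=x,\quad z_{\ell+1}=Az_\ell+Bv_\ell,\\
&\|z_\ell\|\le g_\ell r_x-\rho_\ell,\quad \ell\in\mathbb N_1^{N-1},\\
&\|v_\ell\|\le g_\ell r_u-\rho_\ell,\quad \ell\in\mathbb N_0^{N-1},\\
&\|z_N\|\le g_N r-\rho_N,
\end{aligned}\tag{3}
$$
where $g_\ell=1+\mu^\ell(\gamma-1)$, and it applies $u=v_0$. Here $N\ge1$, $\eta\in[1,\infty]$ and $\mu\in[\lambda,1]$. For $\eta=\infty$, it takes any measurable selection among the solutions with the smallest $\gamma$.

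**Remark 1.** MS-SMPC corresponds to $\mu=1$. Its two relaxation factors can be merged because only their maximum is penalized. The constraint $\|v_0\|\le\gamma r_u$ is exactly the soft initial bound of [1] (Case C) for a single input with symmetric limits, and is its ellipsoidal version otherwise. The values $\mu<1$ are used in Section 5.

Let $\gamma_k$ be the factor chosen at time $k$. We study the average cost and the mean-square relaxation,
$$\mathcal J=\big\langle\|x_k\|_Q^2+\|u_k\|_R^2\big\rangle,\qquad \mathcal G=\langle\gamma_k^2\rangle .$$
Upper bounds will use the following condition.

**Assumption 1 (Small violation level).** $\varepsilon\kappa<1$.

For lower bounds we need unstable modes. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $A$ for the eigenvalues outside and inside the unit circle. In $A^{-\ell}\Pi_+$, the inverse is taken on the unstable subspace. Define
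$$H=(1+\|B\|)\sum_{\ell\ge0}\big(\|A^{-\ell}\Pi_+\|+\|A^\ell\Pi_-\|\big).$$

**Assumption 2 (Unstable, input-limited plant).** The matrix $A$ has an eigenvalue outside the unit circle and none on it, and $\kappa\ge60H^3$.

Under Assumption 2 we have $H\ge1$ and $r=r_u$, and we set
$$|x|_-=\sum_{\ell\ge0}\|A^\ell\Pi_-x\|,\qquad a_N=\|A^{-N}\Pi_+\|^{-1}.$$
The sequence $a_N$ grows exponentially. The threshold $60H^3$ is not optimized; see Section 6.

## 3 One-step behavior of the relaxation

### 3.1 Preliminary results

A *plan* is a sequence $\mathbf d=(d_0,\dots,d_{N-1})$, which determines the inputs through $v_\ell=Kz_\ell+d_\ell$. It is *admissible at level $\gamma$* if the constraints of (3) hold. With $S=R+B^\top PB$, the quadratic part of the cost equals $\|x\|_P^2+\|\mathbf d\|_S^2$, where $\|\mathbf d\|_S^2=\sum_\ell\|d_\ell\|_S^2$. Hence (3) has the same minimizers as
$$\Phi_\eta(x)=\min\big\{\gamma+\|\mathbf d\|_S^2/\eta:\ \mathbf d\text{ admissible at }x\text{ at level }\gamma\big\}.$$
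This definition makes sense for all $\eta\in(0,\infty]$.

**Lemma 1.** *Write $\Phi=\Phi_\eta$.*

*(i) $\Phi$ is convex and $1/r$-Lipschitz, and $\Phi(0)=1$.*

*(ii) Let $\mathbf d$ be admissible at $x$ at level $\gamma$, and let $\|w\|\le\bar\rho$. Then the shifted plan $(d_1,\dots,d_{N-1},0)$ is admissible at $z_1+w$ at level $1+\mu(\gamma-1)$.*

*(iii) For an optimal plan,*
$$D(x):=\Phi(x)-\max_{\|w\|\le\bar\rho}\Phi(z_1+w)\ \ge\ \|d_0\|_S^2/\eta+(1-\mu)(\gamma-1).\tag{4}$$
*Moreover, with $\zeta_0(w)=(\|w\|-\bar\rho)_+/r-(\bar\rho-\|w\|)_+/r_x$, every $w$ satisfies*
$$\Phi(z_1+w)\le\Phi(x)-\lambda D(x)+\zeta_0(w)+1/\Phi(x).\tag{5}$$

The proof is in Appendix A. By (i), $\gamma_k\le1+\|x_k\|/r$. Also $\|u_k\|\le\gamma_kr_u$, $\|x_{k+1}\|\le\gamma_kr_x+\|w_k\|$, and $\mathbb E\|x_{k+1}\|^2\ge\operatorname{tr}\Gamma_w$. Therefore
$$\mathcal J\asymp\mathcal G\asymp1+\langle\|x_k\|^2\rangle.\tag{6}$$

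The next two lemmas are proved in Appendix B.

**Lemma 2 (Discounted plan).** *Let $\delta\in(0,1]$ and $\mu_\delta=(\kappa+\lambda\delta)/(\kappa+\delta)$. Suppose $\mathbf d$ is admissible at level $\gamma$ for $\mu=1$. Then $(\mu_\delta^\ell d_\ell)_\ell$ is admissible at the same state at level $(1+\delta)\gamma$ for $\mu=\mu_\delta$, and hence also for $\mu=1$.*

**Lemma 3.** *Under Assumption 2, $|x|_-\le H\|x\|$ and*
$$|Ax+Bu|_-\le(1-1/H)|x|_-+H\|u\|.\tag{7}$$
*If all inputs and the final state of a finite noise-free trajectory have norm at most $s$, then all its states, including $z_0$, satisfy*
$$\|z_\ell\|\le Hs+|z_0|_-.\tag{8}$$

### 3.2 Slow repair on unstable plants

Let $\gamma_{\min}(x)$ be the smallest admissible level for $\mu=1$.

**Definition 1.** For $\delta\in(0,1]$, a causal controller is *$\delta$-minimal* if it always satisfies $\|u_k\|\le(1+\delta)\gamma_{\min}(x_k)r_u$. It may use memory and need not be predictive.

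We treat two cases together. In both, the value functions are taken with $\mu=1$, and $\alpha=1/(2+\|B\|)$.

| Case | Controller | $\gamma(x)$ | $V$ | $\underline\Lambda$ |
|---|---|---|---|---|
| (I) | MS-SMPC | optimal level in (3) | $\Phi_{\alpha\eta/2}$ | $\min\{a_N,\sqrt\eta\}$ |
| (II) | any $\delta$-minimal | $(1+\delta)\gamma_{\min}(x)$ | $\Phi_\infty=\gamma_{\min}$ | $\min\{a_N,1/\delta\}$ |

In both cases $\|u\|\le\gamma r_u$, $\gamma_{\min}\le\gamma\le2V$ and $\gamma_{\min}\le V$. Define
$$\mathcal S=\{x:\ |x|_-\le4H^2rV(x)\}.$$

**Proposition 1 (Slow repair).** *Under Assumption 2, there are constants $C_1$ and $c_*\le1/(2C_1)$ such that the following holds in cases (I) and (II). Let $x\in\mathcal S$ satisfy $1/c_*\le V(x)\le c_*\underline\Lambda^2$, and let $u$ be the applied input. Then $V(x)\le3\gamma(x)$,*
$$V(Ax+Bu)\ge V(x)-C_1\big(1+V(x)^2/\underline\Lambda^2\big),\tag{9}$$
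*and $Ax+Bu+w\in\mathcal S$ whenever $\|w\|\le c_*V(x)$.*

The proof is in Appendix C. Thus, up to levels of order $\underline\Lambda$, the controller removes only a bounded amount of $V$ per step.

## 4 Long-run properties of MS-SMPC

We begin with the upper bound. Its first part applies to every plant satisfying (2).

**Theorem 1.** *Under Assumption 1, for every law in $\mathcal W$, the controller (3) satisfies*
$$\mathcal J+\mathcal G\le C\Big(1+\mathbb E\big\{\|w\|^2\min\{\|w\|,\overline\Lambda\}\big\}\Big)\tag{10}$$
*with $\overline\Lambda=\min\{\sqrt\eta,\,1/(1-\mu)\}$. If Assumption 2 also holds and $\mu=1$, then (10) holds with $\overline\Lambda=\min\{\sqrt\eta,\|A^N\|\}$.*

The proof is in Appendix D. In particular, $\sup_{\mathcal W}\mathcal J\le C\overline\Lambda$.

The lower bound involves the cone $\mathcal K=\{w:|w|_-\le\|w\|/2\}$. It surrounds the unstable subspace and has nonempty interior.

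**Theorem 2.** *Under Assumption 2, in cases (I) and (II), every law in $\mathcal W$ gives*
$$\mathcal J\ge c\,\mathbb E\big\{\|w\|^3\,\mathbf 1[w\in\mathcal K,\ \|w\|\le\underline\Lambda]\big\}.\tag{11}$$
*Moreover, some law in $\mathcal W$, depending on the controller only through $\underline\Lambda$, gives $\mathcal J\ge c\underline\Lambda$.*

The proof, in Appendix E, does not use Assumption 1. Together, the two theorems answer our question.

**Corollary 1.** *Consider MS-SMPC ($\mu=1$) under Assumptions 1 and 2.*

*(i) If the unstable eigenvalues are semisimple with common modulus $a$, then*
$$\sup_{\mathcal W}\mathcal J\ \asymp\ \sup_{\mathcal W}\mathcal G\ \asymp\ \min\{a^N,\sqrt\eta\}.$$

*(ii) Let the law be elliptical, that is, $w=\xi\,\Gamma_w^{1/2}\Theta$ with $\Theta$ uniform on the unit sphere and $\xi\ge0$ independent of $\Theta$. Then $\mathcal J$ and $\mathcal G$ are bounded uniformly in $N$ and $\eta$ if and only if $\mathbb E\|w\|^3<\infty$.*

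*(iii) For Gaussian noise and $1\le t\le\min\{a_N,\sqrt\eta\}$,*
$$c\,e^{-Ct}\le\big\langle\mathbf 1[\gamma_k>t]\big\rangle\le C\,e^{-ct}.$$

*(iv) For every law in $\mathcal W$, the violation of the input bound satisfies $1+\langle(\|u_k\|-r_u)_+^2\rangle\asymp\mathcal J$.*

The proof is in Appendix F.

For comparison, the plain LQR uses the plan $\mathbf d=0$, which is admissible at level $1+\|x\|/r$. Its cost is $\operatorname{tr}(P\Gamma_w)$ for every law in $\mathcal W$. Its mean-square level and input violation are bounded over $\mathcal W$, and its level has a Gaussian tail under Gaussian noise. By these measures, minimizing the relaxation can be arbitrarily worse than disregarding the constraints.

**Remark 2.** The descent inequality stated in [1, Theorem 3], for the problem with a free first input, would give $\mathcal J\le\operatorname{tr}(P\Gamma_w)$. Corollary 1(i) shows that no bound independent of $N$, $\eta$ and the law in $\mathcal W$ holds with the soft initial bound. We do not use that inequality.

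## 5 Practical issues and near-minimal relaxation

### 5.1 Fading relaxation

Taking $\mu<1$ makes the plan commit to reducing the relaxation, and (3) remains a conic program of the same size. For long horizons, this simple change is optimal in order.

**Theorem 3.** *Let $\delta\in(0,1]$.*

*(i) The controller (3) with $\eta=\infty$ and $\mu=\mu_\delta$ satisfies $\gamma_k\le(1+\delta)\gamma_{\min}(x_k)$, so it is $\delta$-minimal. It does not relax the constraints when $\gamma_{\min}(x_k)=1$. Under Assumption 1, it achieves $\sup_{\mathcal W}(\mathcal J+\mathcal G)\le C/\delta$ for every $N$.*

*(ii) Under Assumption 2, if $a_N\ge1/\delta$, there is a law in $\mathcal W$ for which every $\delta$-minimal controller has $\mathcal J\ge c/\delta$.*

The proof is in Appendix G. The condition $a_N\ge1/\delta$ requires only a horizon logarithmic in $1/\delta$.

### 5.2 Initial input bound

The first part of Theorem 1 relies only on Lemma 1. Its bound on $\mathcal G$ therefore remains valid if $v_0$ is free, or if $v_0\in\gamma\mathbb U$ for a polytope $\mathbb U$ containing the input ball. The lower bounds do use the constraint $\|v_0\|\le\gamma r_u$, and we do not claim them for these variants. Hard initial bounds are not covered.

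## 6 An explicit example

Take $A=2$, $B=7/4$, $Q=8$ and $R=7$. Then $P=16$, $K=-1$ and $A_K=\lambda=1/4$. Let $\mu=1$ and $\kappa\ge7/4$, and put $s=\gamma r-\rho$. Propagating the input and terminal constraints backward gives
$$|z_\ell|\le\rho\lambda^\ell+s\,h_{N-\ell},\qquad h_j=(7-3\cdot2^{-j})/4.$$

The state constraints are therefore redundant, and the controller does not depend on $\kappa$. We may use (5) with $\kappa=7/4$, and the constructions that need Assumption 2 with a large $\kappa$. Hence Corollary 1 holds for this plant whenever $\kappa\ge7/4$ and $\varepsilon<4/7$.

Now let $\eta=\infty$. If $x_k>0$ and $\gamma_k>1$, all the bounds above are attained and $s=(x_k-\rho)/h_N$. The closed loop is then
$$x_{k+1}=x_k-\bar\rho-\frac{3}{7\cdot2^N-3}\,(x_k-\rho)+w_k .$$
Its slope approaches one exponentially fast in $N$:

| Controller | LQR | $N=1$ | $N=3$ | $N=5$ | $N=10$ |
|---|---|---|---|---|---|
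| Slope | 0.25 | 0.727 | 0.943 | 0.986 | 0.9996 |

In the limit, the relaxed dynamics are a random walk with drift $-\bar\rho$. The only remaining restoring action comes from the tube tightening.

## 7 Conclusion and future works

On unstable, input-limited plants, a small relaxation at each step can produce a large relaxation over time. For small violation levels and semisimple unstable poles of common modulus $a$, the worst-case cost of MS-SMPC has order $\min\{a^N,\sqrt\eta\}$. For long horizons, a fading relaxation attains the best order compatible with near-minimality.

Three questions remain open. The first is to close the gap between $a_N$ and $\|A^N\|$ for general unstable spectra. The second is whether Assumption 1 can be removed. The third is which plants show slow repair when the first input is free.

## Appendix

We repeatedly use the following consequence of expanding the square:
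$$\max_\ell\|d_\ell\|\le Cs,\quad\sum_\ell\|d'_\ell\|\le Cs\quad\Longrightarrow\quad\|\mathbf d+\mathbf d'\|_S^2\le\|\mathbf d\|_S^2+C's^2.\tag{12}$$

### A Proof of Lemma 1

(i) The admissible triples $(x,\mathbf d,\gamma)$ form a closed convex set. It contains $(0,\mathbf 0,1)$ because $\rho\le r$. Replacing $x$ by $x+e$ with $\mathbf d$ fixed adds $A_K^\ell e$ to $z_\ell$ and $KA_K^\ell e$ to $v_\ell$. Both have norm at most $\mu^\ell\|e\|$, so the level $\gamma+\|e\|/r$ is admissible. The minimum is attained because bounded levels give bounded inputs.

(ii) Extend the trajectory by $v_N=Kz_N$ and $z_{N+1}=A_Kz_N$. Then $\|v_N\|\le g_Nr-\rho_N$. Since $g_{N+1}\ge\lambda g_N+1-\lambda$ and $\rho_{N+1}=\lambda\rho_N+(1-\lambda)\rho$, we also have $\|z_{N+1}\|\le g_{N+1}r-\rho_{N+1}$. The shifted plan has states $z_{\ell+1}+A_K^\ell w$ and inputs $v_{\ell+1}+KA_K^\ell w$. The claim follows from $\rho_{\ell+1}-\rho_\ell=\lambda^\ell\bar\rho$.

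(iii) Inequality (4) follows from (ii). For $\|w\|\ge\bar\rho$, inequality (5) follows from the Lipschitz bound.

For $\|w\|<\bar\rho$, set $t=(\bar\rho-\|w\|)/(\gamma r_x)\le1-\lambda$ and $w'=(w+tz_1)/(1-t)$. From $\|z_1\|\le\gamma r_x-\bar\rho$ we get $\|w'\|\le\bar\rho$. Since $z_1+w=(1-t)(z_1+w')$, convexity gives
$$\Phi(z_1+w)\le\Phi(x)-(1-t)D(x)-t(\Phi(x)-1).$$
Finally, $\gamma\le\Phi(x)$ and $\bar\rho\le r_x$ imply $t(\Phi(x)-1)\ge-\zeta_0(w)-1/\Phi(x)$. ∎

### B Proofs of Lemmas 2 and 3

For Lemma 2, write $\mu=\mu_\delta$, so that $\kappa(1-\mu)/(\mu-\lambda)=\delta$. The discounted plan has states $\mu^\ell z_\ell+e_\ell$ and inputs $\mu^\ell v_\ell+Ke_\ell$, where
$$e_0=0,\qquad e_{\ell+1}=A_Ke_\ell+(1-\mu)\mu^\ell z_{\ell+1}.$$
As $\|z_{\ell+1}\|\le\gamma r_x$, we get $\|e_\ell\|\le\delta\gamma r\mu^\ell$. For each $r'\in\{r_x,r_u,r\}$, the inequality $\rho_\ell\le r'$ gives
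$$\mu^\ell(\gamma r'-\rho_\ell)+\delta\gamma r\mu^\ell\le\big[1+\mu^\ell((1+\delta)\gamma-1)\big]r'-\rho_\ell,$$
which is the required constraint.

For Lemma 3, the definition of $H$ gives $|x|_-\le H\min\{\|x\|,\|\Pi_-x\|\}$ and $|Bu|_-\le H\|u\|$. Since $|Ax|_-=|x|_--\|\Pi_-x\|$, inequality (7) follows. For a trajectory of length $L$, inequality (8) follows by adding
$$\Pi_+z_\ell=A^{\ell-L}\Pi_+z_L-\sum_{i=\ell}^{L-1}A^{\ell-i-1}\Pi_+Bv_i,\qquad \Pi_-z_\ell=A^\ell\Pi_-z_0+\sum_{i<\ell}A^{\ell-i-1}\Pi_-Bv_i.\qquad∎$$

### C Proof of Proposition 1

Write $\Lambda=\underline\Lambda$, $\gamma=\gamma(x)$ and $z=Ax+Bu$. By (8) and $\gamma_{\min}\le V$, every state satisfies
$$\|x\|\le Hr\gamma_{\min}(x)+|x|_-\le HrV(x)+|x|_-.\tag{13}$$
In particular, $\|x\|\le CV(x)$ on $\mathcal S$.

**Step 1: $V(x)\le3\gamma$.** This is clear in case (II). In case (I), the optimal plan has $\|d_\ell\|\le CV(x)$. Lemma 2 with $\delta=1$ then gives $V(x)\le2\gamma+CV(x)^2/\eta$. Since $V(x)\le c_*\eta$, the claim holds for small $c_*$. Consequently $|x|_-\le12H^2\gamma r$ and $V(z)\le C\gamma$.

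**Step 2: a backward candidate.** Let $(\mathbf d',\gamma')$ attain $V(z)$. Set
$$F'=\|\mathbf d'\|_S^2,\qquad\Delta=(\gamma-\gamma')_+,\qquad\hat\gamma=\gamma'+\Delta=\max\{\gamma,\gamma'\}\le C\gamma.$$
Applying $u$ and then this plan gives a trajectory $(\hat z_\ell,\hat v_\ell)$ from $x$ of length $N+1$. By (8), $\|\hat z_\ell\|\le13H^2\hat\gamma r$.

Fix $j$ with $13H^2\|A^j\Pi_-\|+\lambda^j\le1/2$. The hypotheses force $a_N\ge1/c_*$, so $L=N-j\ge1$ if $c_*$ is small. Put $e=A^{-L}\Pi_+\hat z_L$, so that $\|e\|\le C\gamma/a_N$, and put $t=\alpha\Delta/\gamma$. We add three trajectories of length $N$:

1. The first has states $\hat z_\ell-A^{\ell-L}\Pi_+\hat z_L$ for $\ell\le L$ and $A^{\ell-L}\Pi_-\hat z_L$ for $\ell\ge L$. Its inputs are $\hat v_\ell$ for $\ell<L$ and zero afterward.
2. The second has states $A_K^\ell e$ and inputs $KA_K^\ell e$.
3. The third starts at zero with input $-tu$ and then follows the feedback $K$. For $\ell\ge1$, its states and inputs have norm at most $\lambda^{\ell-1}\alpha\|B\|\Delta r$.

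The sum starts at $x$. Since $\alpha\|B\|=1-2\alpha$, all its inputs have norm at most $(\hat\gamma-\alpha\Delta)r+\|e\|$. Its states have norm at most $27H^3\hat\gamma r+\|e\|\le\hat\gamma r_x/2+\|e\|$. By the choice of $j$, its final state has norm at most $\hat\gamma r/2+\|e\|$.

As $\hat\gamma-\alpha\Delta\ge\max\{1,\hat\gamma/2\}$, the sum is admissible at level
$$\hat\gamma-\alpha\Delta+(\|e\|+\rho)/r.$$
Its plan $\tilde{\mathbf d}$ differs from $(d'_{\ell-1}\mathbf 1[1\le\ell<L])_\ell$ by a sequence whose norms sum to at most $C\gamma$. By (12), $\|\tilde{\mathbf d}\|_S^2\le F'+C\gamma^2$.

**Step 3: proof of (9).** Let $E=1+\gamma^2/\Lambda^2$. It dominates $\gamma/a_N$, as well as $\gamma^2/\eta$ in case (I) and $\delta\gamma$ in case (II). The candidate of Step 2 gives
$$V(x)\le V(z)+\Delta+CE.$$
It remains to prove $\Delta\le CE$. We may assume $\Delta>0$, so that $\hat\gamma=\gamma$.

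In case (II), the candidate gives $\gamma_{\min}(x)\le\gamma-\alpha\Delta+CE$. Hence $\alpha\Delta\le\delta\gamma+CE$.

In case (I), let $F=\|\mathbf d\|_S^2$ for the plan chosen at $x$. Its optimality against the candidate gives
$$\alpha\Delta\le(F'-F)/\eta+CE,$$
which settles $\eta=\infty$. For finite $\eta$, compare $(\mathbf d',\gamma')$ with the shifted plan of Lemma 1(ii), using the weight $\alpha\eta/2$. This gives $(F'-F)/\eta\le\alpha\Delta/2$, and therefore $\Delta\le CE$.

Since $\gamma\le2V(x)$, we obtain (9) with $C_1$ independent of $c_*$.

**Step 4: invariance.** By (7),
$$|z+w|_-\le(4H^2-2H)rV(x)+Hc_*V(x).$$
By (9) and the Lipschitz bound, $V(z+w)\ge(1-Cc_*)V(x)$. Thus $z+w\in\mathcal S$ for small $c_*$. ∎

### D Proof of Theorem 1

Write $\Phi=\Phi_\eta$.

**Step 1: negative drift.** We have $r_x\zeta_0(w)=\|w\|-\bar\rho+(\kappa-1)(\|w\|-\bar\rho)_+$ and $(s-\bar\rho)_+\le s^2/(4\bar\rho)$. Hence
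$$\mathbb E\zeta_0\le-\frac{\bar\rho}{r_x}\Big(1-\sqrt\varepsilon-\frac{(\kappa-1)\varepsilon}4\Big)=:-4b.$$
Assumption 1 gives $(\kappa-1)\varepsilon<1-\varepsilon\le2(1-\sqrt\varepsilon)$, so $b>0$.

**Step 2: comparison with a queue.** Call $\Lambda\in[1,\infty]$ *good* if there is a function $\omega\ge0$, with $\omega(0)=0$ and Lipschitz constant at most $b/\bar\rho$, such that
$$\omega(z_1)-\omega(x)-\lambda D(x)\le b-c\|x\|/\Lambda\quad\text{whenever }\Phi(x)\ge C.\tag{14}$$
The value $\infty$ is good, with $\omega=0$. We show that (10) holds for every good $\Lambda$.

Set $\Psi=\Phi+\omega$ and $\zeta(w)=\zeta_0(w)+b\|w\|/\bar\rho+2b$, so that $\mathbb E\zeta\le-b$. If $\Phi(x)$ exceeds a large constant, then $1/\Phi(x)\le b$ and $\Psi(x)\le C\|x\|$. In that case (5) and (14) give
$$\Psi(z_1+w)\le(1-1/L)\Psi(x)+\zeta(w),\qquad L=C\Lambda\ge2.$$
Otherwise $\|z_1\|\le C$, and the Lipschitz bounds give $\Psi(z_1+w)\le C_0+\zeta(w)$.

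Therefore $X_k=((1-1/L)\Psi(x_k)-C_0)_+$ satisfies
$$X_{k+1}\le(1-1/L)\big(X_k+\zeta(w_k)\big)_+,\qquad\gamma_{k+1}\le C_0+X_k+\zeta(w_k).\tag{15}$$

Let $f(s)=\int_0^{s_+}t\min\{t,L\}\,dt$ and $M=\mathbb E\{\zeta^2\min\{|\zeta|,L\}\}$. Since $|\zeta|\le C\max\{1,\|w\|\}$, the number $M$ is bounded by the right-hand side of (10) with $\overline\Lambda=\Lambda$, which we may assume finite. The function $f$ is convex, with $f(0)=0$ and $f''(s)\le2\min\{s_+,L\}$ almost everywhere. Taylor's formula gives
$$\mathbb E\{f(X_{k+1})\mid x_k\}\le f(X_k)-f(X_k)/L-\tfrac b2f'(X_k)+CX_k+M.$$
Now $f'(s)=s^2$ on $[0,L]$, and $f(s)/L\ge s^2/3$ for $s\ge L$. The right-hand side is thus at most $f(X_k)-cX_k^2+C+M$. Summing gives $\langle X_k^2\rangle\le C(1+M)$, and (10) follows from (15) and (6).

**Step 3: three good values.** Below, $\beta$ and $\beta'$ are sufficiently small constants.

(a) *$\Lambda=\sqrt\eta$.* Take $\omega(x)=\beta\|x\|/\sqrt\eta$. We have $\|z_1\|\le\lambda\|x\|+\|Bd_0\|$. By (4), $\beta\|Bd_0\|/\sqrt\eta\le\lambda D(x)+C\beta^2$. This gives (14).

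(b) *$\Lambda=1/(1-\mu)$.* Take $\omega(x)=\beta(1-\mu)\|x\|$. From $\|z_1\|\le\gamma r_x$ and (4), we get $\omega(z_1)\le\lambda D(x)+b$. This gives (14).

(c) *$\Lambda=\sum_{\ell=0}^N\|A^\ell\|$, under Assumption 2 with $\mu=1$.* Here $\Lambda\asymp\|A^N\|$, because the spectral radius exceeds one.

Consider first the region $|x|_-\le12H^2\gamma r$. By (8), $\|z_\ell\|\le13H^2\gamma r$ for $\ell\in\mathbb N_0^N$. Together with $\gamma\le\Phi(x)\le1+\|x\|/r$, this gives $\gamma\asymp\|x\|$ and $\gamma\ge2/(1-\lambda)$ when $\Phi(x)$ is large.

Fix $y=z_1+w$ with $\|w\|\le\bar\rho$. The shifted plan at $y$ has states of norm at most $14H^2\gamma r$, and final state of norm at most $\lambda\gamma r$. Mix it with the zero-input trajectory $A^\ell y$, using weights $1-t$ and $t$, where
$$t=\tau/\Lambda,\qquad\tau=(1-\lambda)/(30H^2).$$
The mixture is admissible at level $\gamma'=\gamma-t(\gamma-1)\ge(1-\tau)\gamma$, because:

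- its inputs have norm at most $(1-t)(\gamma r-\rho_\ell)\le\gamma'r-\rho_\ell$;
- its states have norm at most $15H^2\gamma r\le\gamma'r_x-\rho$;
- its final state has norm at most $(\lambda+14H^2\tau)\gamma r\le\gamma'r-r$.

Its plan is $((1-t)d_{\ell+1}-tKA^\ell y)_\ell$, with $d_N=0$. By (12),
$$D(x)\ge\|d_0\|_S^2/\eta+t(\gamma-1)-C\gamma^2/\eta.$$
Hence, with $\bar r=c_1\eta/\Lambda$ and $c_1$ small, in this region
$$D(x)\ge\|d_0\|_S^2/\eta+c\|x\|/\Lambda\quad\text{if }\|x\|\le2\bar r.\tag{16}$$

Let $\omega_1(x)=\beta(\|x\|-\bar r)_+/\Lambda$, with $\omega_1=0$ if $\eta=\infty$. For every $x$,
$$(\|z_1\|-\bar r)_+\le\lambda(\|x\|-\bar r)_++\frac{\|Bd_0\|^2}{4(1-\lambda)\bar r},$$
so $\omega_1(z_1)\le\lambda\omega_1(x)+\lambda\|d_0\|_S^2/\eta$. Thus $\omega_1(z_1)-\omega_1(x)-\lambda D(x)\le-(1-\lambda)\omega_1(x)\le0$ everywhere. In the first region, this quantity is at most $-c\|x\|/\Lambda$. This follows from (16) if $\|x\|\le2\bar r$, and from $\omega_1(x)\ge\beta\|x\|/(2\Lambda)$ otherwise.

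Finally, set $\omega(x)=\omega_1(x)+\beta'|x|_-/\Lambda$. In the first region $|z_1|_-\le C\|x\|$, so (14) holds for small $\beta'$. In the remaining region, (7) gives $|z_1|_-\le(1-\frac1{2H})|x|_-$, and (8) gives $\|x\|\le2|x|_-$. Hence (14) holds there as well.

Taking the smallest applicable good value proves the theorem. ∎

### E Proof of Theorem 2

Write $\Lambda=\underline\Lambda$ and $m^2=1+\langle\|x_k\|^2\rangle$. Since $\langle\|x_k\|^2\rangle\ge\operatorname{tr}\Gamma_w$, we have $m^2\le C\mathcal J$, and we may assume $m<\infty$. By Markov's inequality,
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\Pr\{\|x_k\|\le2m\}\ge3/4.\tag{17}$$

**Entering $\mathcal S$.** Suppose $\|x_k\|\le2m$, so that $\|Ax_k+Bu_k\|\le Cm$. Suppose also that $w_k\in\mathcal K$ and $s=\|w_k\|\ge C_2m$, with $C_2$ large. Then $\|x_{k+1}\|-|x_{k+1}|_-\ge s/4$ and $|x_{k+1}|_-\le s$. By (13),
$$V(x_{k+1})\ge\gamma_{\min}(x_{k+1})\ge g:=\frac{s}{4Hr},\qquad x_{k+1}\in\mathcal S.\tag{18}$$

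**Cost of one excursion.** Let $q=\lceil c_2s\rceil$. Let $E_k$ be the event that the conditions above hold, that $s\le\Lambda$, and that $\sum_{i=1}^q\|w_{k+i}\|\le2\bar\rho q$. Given $x_k$ and $w_k$, the last condition has probability at least $1/2$.

The map $v\mapsto v-C_1v^2/\Lambda^2$ is increasing on $[0,c_*\Lambda^2]$, and $g\le C\Lambda$ on $E_k$. So each step to which Proposition 1 applies stays in $\mathcal S$ and lowers $\min\{V,g\}$ by at most $C_3+\|w\|/r$.

Choose $c_2$ small and then $C_2$ large, so that
$$q(C_3+2\bar\rho/r)\le g/2,\qquad2\bar\rho q\le c_*g/2,\qquad g/2\ge\max\{2,1/c_*\},\qquad s>32Hm.$$
By induction, on $E_k$ we have $V(x_{k+i})\ge g/2$ for $i=1,2,\dots$, up to and including the first index at which either $i=q$ or $V(x_{k+i})>c_*\Lambda^2$.

At all these instants, $\|x_{k+i}\|\ge rV(x_{k+i})/2\ge s/(16H)>2m$. In either stopping case, the sum of $\|x_{k+i}\|^2$ over them is at least $cs^3$, because $\Lambda\ge s\ge1$.

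**Counting.** These excursions are disjoint for different $k$, since each starts right after a visit to $\{\|x\|\le2m\}$ and stays outside that set. Their lengths are at most $\lceil c_2\Lambda\rceil$. Hence (17) gives
$$m^2\ge c\,\mathbb E\big\{\|w\|^3\mathbf 1[w\in\mathcal K,\ C_2m\le\|w\|\le\Lambda]\big\}.$$
The range $\|w\|<C_2m$ contributes at most $C_2m\bar\rho^2\le Cm^2$ to the third moment. This proves (11).

**A bad law.** For an elliptical law we have $c\xi\le\|w\|\le\xi$, and $\Gamma_w^{1/2}\Theta\in\mathcal K$ with positive probability. So (11) gives
$$\mathcal J\ge c\,\mathbb E\{\xi^3\mathbf 1[\xi\le\Lambda]\}.\tag{19}$$
If $\Lambda^2\ge n$, let $\xi=\Lambda$ with probability $n/\Lambda^2$, and $\xi=0$ otherwise. This law is in $\mathcal W$ and gives $\mathcal J\ge c\Lambda$. If $\Lambda^2<n$, the claim follows from $\mathcal J\ge\operatorname{tr}(Q\Gamma_w)$. ∎

### F Proof of Corollary 1

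(i) Here $a_N\asymp\|A^N\|\asymp a^N$. Apply Theorems 1 and 2 together with (6).

(ii) Sufficiency follows from (10). Necessity follows from (19) by letting $N,\eta\to\infty$.

(iii) Since $\mathbb E\zeta\le-b$, there is a constant $\theta>0$ with $\mathbb Ee^{\theta\zeta}<1$. By (15), $\mathbb Ee^{\theta X_{k+1}}\le1+\mathbb Ee^{\theta\zeta}\,\mathbb Ee^{\theta X_k}$. Thus $\limsup_k\mathbb Ee^{\theta\gamma_k}\le C$, which gives the upper bound.

For the lower bound, Theorem 1 gives $m\le C$ in (17). If $t$ is bounded by a constant $t_0$, the claim follows from (18). Let $t_0<t\le\underline\Lambda$, with $t_0$ large.

Consider $x\in\mathcal S$ with $V_1\le V(x)\le3t$, where $V_1$ is a large constant fixed before $t_0$. For $z=Ax+Bu$, inequality (9) gives $V(z)\ge V(x)-10C_1$. Also $\|z\|\le r_xV(x)$. Any subgradient $p$ of $V$ at $z$ therefore satisfies
$$\|p\|\ge\frac{V(z)-1}{\|z\|}\ge\frac1{2r_x}.$$
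With $C_4=2r_x(10C_1+1)+2$, the set $\{w:\|w\|\le C_4,\ p^\top w\ge10C_1+1\}$ contains a unit ball. Its probability is thus at least a constant $p_0>0$. If $V_1\ge C_4/c_*$, a disturbance in this set keeps the state in $\mathcal S$ and raises $V$ by at least one.

From $\|x_k\|\le2m$, the state reaches $\mathcal S\cap\{V_1\le V\le C\}$ in one step with probability at least $c$, by (18). With probability at least $cp_0^{3t+1}$, the value of $V$ then exceeds $3t$ within $3t+2$ steps, with the state still in $\mathcal S$. At the first such time $V\le Ct\le c_*\underline\Lambda^2$, so $\gamma\ge V/3>t$. By (17),
$$\langle\mathbf 1[\gamma_k>t]\rangle\ge\frac{c\,p_0^{3t+1}}{3t+2}\ge ce^{-Ct}.$$

(iv) The quadratic form
$$Z(x)=\sum_{\ell\ge0}\|A^\ell\Pi_-x\|^2-\sum_{\ell\ge1}\|A^{-\ell}\Pi_+x\|^2$$
satisfies $Z(x)-Z(Ax)\ge\|x\|^2/2$. Hence
$$Z(x_k)-Z(x_{k+1})\ge\|x_k\|^2/4-C(\|u_k\|^2+\|w_k\|^2).$$
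By (15) with the finite $L$ from Step 3(c), $\sup_k\mathbb E\|x_k\|^2<\infty$. Summing gives $\mathcal J\le C(1+\langle\|u_k\|^2\rangle)\le C(1+\langle(\|u_k\|-r_u)_+^2\rangle)$. The reverse inequality is immediate. ∎

### G Proof of Theorem 3

The bound on $\gamma_k$ is Lemma 2. The constraints at level $\gamma=1$ do not depend on $\mu$, so no relaxation occurs when $\gamma_{\min}=1$. Since $1-\mu_\delta=(1-\lambda)\delta/(\kappa+\delta)$, Theorem 1 gives the bound $C/\delta$. Part (ii) is Theorem 2 in case (II), with $\underline\Lambda=1/\delta$. ∎
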